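# The Exact Variance of Scrambled Net Quadratures of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variance $V_N$ of the average of $\varphi\in L^2[0,1)^s$ over the first $N$ points of a scrambled $(t,s)$-sequence in base $b$, for unrestricted $N$. Gerber (2015) obtained an upper bound of order $o(N^{-1})$. We replace it by a two-sided estimate governed by the distances from $N$ to the multiples of $b,b^2,\dots$, and we show that this dependence on $N$ is minimax optimal among equal weight rules. For digital sequences we prove an identity: $V_N$ is a convex combination of $V_1,V_b,V_{b^2},\dots$, with explicit weights that depend only on $N$ and $b$. For the Sobol', Faure and Niederreiter sequences this characterizes the integrands with $V_N=O(N^{-1-\alpha})$, $0<\alpha\le1$. For every $(t,s)$-sequence and every smooth non-constant integrand, $V_N$ has exact order $N^{-2}b^{-v}(1+v)^{p-1}$, where $b^v$ is the largest power of $b$ dividing $N$ and $p$ is the highest interaction order of $\varphi$.

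## 1. Introduction

Let $I(\varphi)=\int_{[0,1)^s}\varphi(\mathbf x)\,d\mathbf x$ with $\varphi\in L^2[0,1)^s$, and let $I(P,\varphi)$ be the average of $\varphi$ over a finite point set $P$. We are interested in
$$V_N=V_N(\varphi):=\operatorname{Var}\big(I(\tilde P^N,\varphi)\big),$$
where $\tilde P^N$ consists of the first $N$ points of a $(t,s)$-sequence in base $b$, scrambled as in Owen (1995). For $N=\lambda b^m$ with $1\le\lambda<b$, Owen (1997a,b, 1998) proved that $V_N=o(N^{-1})$, and that $V_N=O(N^{-3}(\log N)^{s-1})$ if $\varphi$ is smooth.

In practice $N$ is often dictated by a time budget, and several authors have studied general $N$. Yue and Mao (1999) treated Lipschitz-type integrands, and Hickernell and Yue (2000) bounded $V_N$ by a constant times the Monte Carlo variance. The main theorem of Gerber (2015) bounds $V_N$ in terms of the Haar decomposition of $\varphi$ and yields $V_N=o(N^{-1})$ for all $N$. By a separate argument, Gerber obtained $V_N=O(N^{-2})$ for smooth $\varphi$. Extensible equal weight rules cannot improve on this exponent uniformly in $N$ (Owen, 2016).

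Later work has focused on the gain factors, which compare the variance with that of Monte Carlo on each Haar component. Pan and Owen (2023) and Goda and Suzuki (2023) obtained sharp bounds for digital nets of size $b^m$. Owen and Pan (2024) analysed Halton points for all $N$. Suzuki (2025) extended their analysis to $(0,s)$-sequences, and to Sobol' sequences under a different, coarser randomization. For deterministic rules, Hickernell et al. (2012) and Matiukha et al. (2026) pass from the sizes $b^m$ to general $N$ by the triangle inequality. These results do not determine the order of $V_N$ for a given $N$ and a given integrand under the usual scrambling of a Sobol' sequence.

That is the question addressed here. We prove three theorems. Theorem 1 bounds $V_N$ from above and from below for every $(t,s)$-sequence. Its upper half is smaller than Gerber's bound for all $N$ and all non-constant $\varphi$, and its two halves have the same order when the Haar components of $\varphi$ vary regularly. Theorem 2 shows that no equal weight rule has a better worst case dependence on $N$, even a rule designed for that particular $N$. Theorem 3 gives $V_N$ exactly for all digital sequences. For instance, for any Sobol' sequence in any dimension and any $\varphi\in L^2$,
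$$V_{1000}=10^{-6}\,\big(64\,V_8+512\,V_{32}+999\,424\,V_{1024}\big).\tag{1}$$
The closest exact results that we know of concern $t=0$: the gain formula of Suzuki (2025), and the formulas of Pillichshammer (2007) for the dyadic diaphony in dimensions one and two.

Section 2 fixes the notation. Section 3 states the three theorems and derives error rates from them. Section 4 deals with integrands that vary with $N$, Section 5 evaluates the exact formula on examples, and Section 6 concludes. The theorems are proved in the Appendix.

## 2. Background

Put $\beta=b/(b-1)$. For $\ell\in\{0,1,\dots\}^s$ let $|\ell|=\sum_j\ell_j$, let $u_\ell=\{j:\ell_j>0\}$, and let $\|\ell\|$ be the cardinality of $u_\ell$. Inequalities between vectors are coordinatewise, and $\mathbf e_j$ is the $j$-th unit vector. Let $\mathcal E_\ell$ be the partition of $[0,1)^s$ into the boxes $\prod_j[c_jb^{-\ell_j},(c_j+1)b^{-\ell_j})$. We set $\chi_\ell(\mathbf x,\mathbf y)=1$ if $\mathbf x$ and $\mathbf y$ lie in the same box of $\mathcal E_\ell$, and $\chi_\ell(\mathbf x,\mathbf y)=0$ otherwise. The same symbol is used in dimension one. Points are counted with multiplicity.

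A *block of order $m$* is a set of indices $\{ab^m,\dots,(a+1)b^m-1\}$. A sequence $(\mathbf x^n)_{n\ge0}$ is a $(t,s)$-sequence in base $b$ if, for every $\ell$, each block of order $t+|\ell|$ puts exactly $b^t$ points in each box of $\mathcal E_\ell$. The value $t=0$ requires $s\le b$ (Niederreiter, 1992, Chapter 4), in which case $\beta^{s-1}<e$. We write $P^N=\{\mathbf x^n\}_{n=0}^{N-1}$.

Suppose that $b$ is a prime power, and identify the digits with the elements of $\mathbb F_b$, zero with zero. The sequence is *digital* if the digit vector of $x^n_j$ is $C_j\vec n$, where $\vec n$ is the digit vector of $n$ and $C_j$ is a matrix over $\mathbb F_b$. As usual, we assume that no $C_j\vec n$ ends in an infinite run of the digit $b-1$.

Generalized Niederreiter sequences, which include those of Sobol', Faure and Niederreiter, are digital. If their base polynomials have degrees $\delta_1,\dots,\delta_s$, they are $(t,s)$-sequences with $t=\sum_j(\delta_j-1)$. Moreover (Tezuka, 2013, Theorem 1):

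**(T)** If $\delta_j$ divides $K_j$ for all $j$, each block of order $|K|$ puts exactly one point in each box of $\mathcal E_K$.

Every $(0,s)$-sequence satisfies (T) with $\delta_j=1$. We call a sequence *classical* if it is a $(0,s)$-sequence or a generalized Niederreiter sequence, with the value of $t$ just given.

Let $A^{(j)}_l$ average a function in its $j$-th variable over the $b$-ary intervals of length $b^{-l}$, and let $A^{(j)}_{-1}=0$. The operators $\prod_j(A^{(j)}_{\ell_j}-A^{(j)}_{\ell_j-1})$ project onto mutually orthogonal spaces $W_\ell$ of step functions, which together span $L^2[0,1)^s$. Let $\nu_\ell$ be the component of $\varphi$ in $W_\ell$ and put $\sigma_\ell^2=\int\nu_\ell^2$. The variance of $\varphi$ is then $\sigma^2=\sum_{\ell\ne0}\sigma^2_\ell$. In the notation $(u,\kappa)$ of Owen and Gerber, $u=u_\ell$ and $|u|+|\kappa|=|\ell|$.

The space $W_\ell$ has dimension $b^{|\ell|}\beta^{-\|\ell\|}$. The projection onto it has kernel $(\dim W_\ell)\,\rho_\ell$, where
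$$\rho_\ell(\mathbf x,\mathbf y)=\prod_{j\in u_\ell}\frac{b\,\chi_{\ell_j}(x_j,y_j)-\chi_{\ell_j-1}(x_j,y_j)}{b-1}.$$
For any set $P$ of $N$ points, with scrambled version $\tilde P$, Owen (1997a, Theorem 2) proved that
$$N^2\operatorname{Var}\big(I(\tilde P,\varphi)\big)=\sum_{\ell\neq0}G_\ell(P)\,\sigma_\ell^2,\qquad G_\ell(P):=\sum_{\mathbf x,\mathbf y\in P}\rho_\ell(\mathbf x,\mathbf y)\ge0.\tag{2}$$
This is the only property of the randomization that we use, so the results also cover the scrambling of Matoušek (1998).

We finally introduce the functions of $N$ that appear in our results. Write $N=\sum_ma_mb^m$ in base $b$, let $r_m=N\bmod b^m$, and let $v=v(N)$ be the largest integer such that $b^v$ divides $N$. Put $\Lambda_0(N)=0$ and, for $m\ge0$,
$$d_m(N)=\operatorname{dist}(N,b^m\mathbb Z),\qquad \Lambda_{m+1}(N)=\frac{a_m(b-a_m)b^m+(b-1-2a_m)r_m}{b-1},$$
$$w_m(N)=\Lambda_{m+1}(N)-\Lambda_m(N).$$
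The distance $d_m(N)$ is non-decreasing in $m$ and is at most $\min(N,b^m/2)$. In base two, $\Lambda_m=d_m$. The following lemma is proved in A.1.

**Lemma 1.** *For all $N\ge1$ and $m\geq 0$ we have $d_m/2\le\Lambda_m\le d_m$ and $w_m\ge0$. Moreover $w_m=0$ unless $v\le m\le\lceil\log_bN\rceil$, and*
$$\sum_mw_m(N)=N,\qquad\sum_mw_m(N)\,b^m=N^2.$$

## 3. The variance for an arbitrary quadrature size

### 3.1. Two-sided error bounds

Our first result holds for all $(t,s)$-sequences (see A.2 and A.3 for the proof).

**Theorem 1.** *Let $\varphi\in L^2[0,1)^s$ and let $(\mathbf x^n)$ be a $(t,s)$-sequence in base $b\ge2$. Fix an integer $h\ge t$ such that $b^t\sum_{i>h}\binom{i+s-1}{s-1}b^{-i}\le\frac14$, and for $K\neq 0$ put*
$$\underline\sigma_K^2=\min\{\sigma_\ell^2:\ 0\ne\ell\le K,\ |K|-|\ell|\le h\}.$$
*Then, for every $N\ge1$,*
$$\frac1{4\beta^{s-1}}\sum_{K\ne0}d_{|K|}(N)\,\underline\sigma_K^2\ \le\ N^2V_N\ \le\ b^t\sum_{\ell\ne0}\beta^{\|\ell\|-1}\Lambda_{t+|\ell|}(N)\,\sigma_\ell^2.\tag{3}$$

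To compare (3) with Theorem 1 of Gerber (2015), let $b^k\le N<b^{k+1}$. Gerber's bound on $V_N$ is a sum of four non-negative terms. The first is
$$\frac{2(1+c_b)\Gamma}{N}\sum_{\ell\ne0}\min(1,b^{t+|\ell|-k})\,\sigma_\ell^2,$$
with constants $c_b>1$ and $\Gamma\ge b^t\beta^{s-1}$. Since $\Lambda_m(N)\le N\min(1,b^{m-k})$, the bound on $V_N$ given by (3) is at most a quarter of this term alone. Another of the four terms is of order at least $N^{-3/2}$ for every non-constant $\varphi$. In contrast, (3) gives the exact order for smooth integrands at every $N$ (Proposition 1).

The constant $b^t\beta^{\|\ell\|-1}$ is the one found for digital nets of size $b^m$ by Pan and Owen (2023) and Goda and Suzuki (2023). When $t=0$, the upper bound with $N\bmod b^{|\ell|}$ in place of $\Lambda_{|\ell|}(N)$ follows from Suzuki (2025, Theorem 3.2).

Suppose that $C^{-1}\sigma_\ell^2\le\sigma^2_{\ell+\mathbf e_j}\le C\sigma^2_\ell$ for all $j$ and all $\ell\ne0$. Then $\underline\sigma_K^2\ge C^{-h}\sigma_K^2$ and $\sigma_\ell^2\le C^t\sigma^2_{\ell+t\mathbf e_1}$. The two sides of (3) therefore match, and uniformly in $N$,
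$$V_N\asymp N^{-2}\sum_{\ell\ne0}d_{|\ell|}(N)\,\sigma_\ell^2 .$$
The same expression limits the accuracy of every equal weight rule, extensible or not (see A.4 for the proof).

**Theorem 2.** *Let $(\tau_\ell)_{\ell\ne0}$ be non-negative, summable and non-increasing in each coordinate of $\ell$. Let $\mathcal F$ be the set of finite sums of elements of the spaces $W_\ell$ that satisfy $\sigma_\ell^2\le\tau_\ell$ for all $\ell\neq0$. For every random set $Q$ of $N$ points in $[0,1)^s$,*
$$\sup_{\varphi\in\mathcal F}\mathbb E\big[(I(Q,\varphi)-I(\varphi))^2\big]\ \ge\ \frac1{2\beta^{s-1}N^2}\sum_{\ell\ne0}d_{|\ell|}(N)\,\tau_\ell .$$

By (3), a scrambled $(0,s)$-sequence attains this bound up to a factor less than $2e^2$, simultaneously for all $N$ and all such $\tau$. A scrambled $(t,s)$-sequence attains it up to the factor $2(bC)^t\beta^{2s-2}$ whenever $\tau_\ell\le C\tau_{\ell+\mathbf e_1}$ for all $\ell\neq0$.

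### 3.2. An exact formula

For the sequences used in practice, the variances at the powers of $b$ determine all the others (see A.5 for the proof).

**Theorem 3.** *Let $(\mathbf x^n)$ be a digital sequence or a $(0,s)$-sequence in base $b$. For every $\varphi\in L^2[0,1)^s$ and every $N\ge1$,*
$$V_N=\sum_{m\ge0}\frac{w_m(N)\,b^m}{N^2}\;V_{b^m}.\tag{4}$$
*More precisely, for every $\ell\ne0$,*
$$G_\ell(P^N)=\sum_{m\ge0}w_m(N)\,g_{\ell,m},\qquad g_{\ell,m}:=b^{-m}G_\ell(P^{b^m}).\tag{5}$$

By Lemma 1, (4) is a convex combination. Equivalently, let $M$ be a random integer with $\mathbb P(M=m)=w_m(N)/N$. Then
$$\mathbb E\big[b^M\big]=N,\qquad NV_N=\mathbb E\big[b^MV_{b^M}\big].\tag{6}$$
Thus a quadrature of size $N$ behaves like one whose size is a random power of $b$ with mean $N$. In particular $\sup_NNV_N=\sup_mb^mV_{b^m}$ for each integrand. Any uniform comparison with Monte Carlo that holds at the powers of $b$ therefore holds for all $N$, with the same constant.

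Since the weights are non-negative, Theorem 3 also gives lower bounds without the minimum that appears in (3). Define
$$R_N=\sum_{\ell\ne0}\min(N,b^{|\ell|})\,\sigma_\ell^2 .$$

**Corollary 1.** *Let $\varphi\in L^2[0,1)^s$ and $N\ge1$.*

*(i) For a $(0,s)$-sequence, $N^2V_N$ is at least $1-(s-1)/b$ times the upper bound in (3).*

*(ii) For a classical sequence,*
$$N^2V_N\ge\sum_{\ell\ne0}\Lambda_{\max(1,\,|\ell|+1-t-s)}(N)\,\sigma_\ell^2 .$$

*(iii) For a classical sequence,*
$$\frac{b^{-1-t-s}}{2(b^2+1)}\,R_N\ \le\ \max_{n\le N}n^2V_n\ \le\ b^{2t}\beta^{s-1}R_N .$$
*The right-hand inequality holds for every $(t,s)$-sequence.*

*Proof.* (i) Let $p=\|\ell\|$ and $k=|\ell|-m\ge1$. Any box of $\mathcal E_K$ that meets $P^{b^m}$ contains $\max(b^{m-|K|},1)$ of its points. Expanding $\rho_\ell$ gives
$$g_{\ell,m}=\beta^p\sum_{i=0}^p(-1)^i\binom pi\max(b^{-k},b^{-i})=\beta^{p-1}\sum_{j=0}^{k-1}\binom{p-1}j\Big(-\frac1b\Big)^j ,$$
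which is a form of the gain formula of Owen (1997a). The second equality uses $\max(b^{-k},b^{-i})=b^{-k}+\beta^{-1}\sum_{j=i}^{k-1}b^{-j}$ and $\sum_{i\le j}(-1)^i\binom pi=(-1)^j\binom{p-1}j$. Since $p\le s\le b$, the terms of the last sum decrease in absolute value, so the sum is at least $1-(s-1)/b$. Now apply (5) and (2), noting that $\sum_{m<|\ell|}w_m=\Lambda_{|\ell|}$.

(ii) Put $K_j=\delta_j\lfloor(\ell_j-1)/\delta_j\rfloor$ for $j\in u_\ell$, and $K_j=0$ otherwise. Then $|K|\ge\max(0,|\ell|-t-s)$. If $m\le|K|$, the points of $P^{b^m}$ lie in distinct boxes of $\mathcal E_K$, by (T). Since $K_j\le\ell_j-1$ on $u_\ell$, the kernel $\rho_\ell$ vanishes on every pair of distinct points of $P^{b^m}$. Hence $g_{\ell,m}=1$, and (5) gives $G_\ell(P^N)\ge\sum_{m\le|K|}w_m=\Lambda_{|K|+1}$. The claim follows because $\Lambda_m$ is non-decreasing in $m$.

(iii) The upper bound follows from (3), since $\Lambda_{t+|\ell|}(n)\le b^t\min(N,b^{|\ell|})$ for $n\le N$.

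For the lower bound let $N_k=1+b^2+\dots+b^{2k}$. If $1\le m\le2k+2$, the residue of $N_k$ modulo $b^m$ lies between $b^{m-2}$ and $\frac23b^m$, so $d_m(N_k)\ge b^{m-2}$. By monotonicity in $m$, $d_m(N_k)\ge b^{-2}\min(N_k,b^m)$ for all $m\ge1$. Part (ii) and Lemma 1 then give
$$N_k^2V_{N_k}\ge\tfrac12\,b^{-1-t-s}R_{N_k}.\tag{7}$$
Finally, if $N_k\le N<N_{k+1}$, then $N\le(b^2+1)N_k$ and so $R_N\le(b^2+1)R_{N_k}$. ∎

By (i), the upper bound in (3) is an equality when $s=1$ and $t=0$. When $t=0$ and $s/b$ is small, it is nearly an equality for every $\varphi$ and every $N$.

Parts (ii) and (iii) do not extend to all $(t,s)$-sequences, and $\underline\sigma_K^2$ cannot be replaced by $\sigma_K^2$ in (3). To see this, let $(y^n)$ be the binary van der Corput sequence and fix $l\ge1$. Put $x^{2n}=y^n$, and obtain $x^{2n+1}$ by flipping the $l$-th digit of $y^n$. This is a $(1,1)$-sequence. Here $G_l(P^N)$ is the sum, over the dyadic intervals of length $2^{1-l}$, of the squared difference between the numbers of points in their two halves. Hence $G_l(P^N)\le1$ for all $N$, whereas $d_l(N)$ can be as large as $2^{l-1}$.

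### 3.3. Error rate for integrands of low regularity

Corollary 1 identifies the integrands for which a given rate holds along all $N$. Put $T_m=\sum_{|\ell|\ge m}\sigma_\ell^2$ for $m\ge1$.

**Corollary 2.** *Consider a classical sequence and let $0<\alpha<1$. Then*
$$V_N=O(N^{-1-\alpha})\iff T_m=O(b^{-\alpha m}),$$
$$V_N=O(N^{-2})\iff\sum_{\ell\ne0}b^{|\ell|}\sigma_\ell^2<\infty .$$
*The implications from right to left hold for every $(t,s)$-sequence.*

*Proof.* For $0<\alpha\le1$, Corollary 1(iii) shows that $V_N=O(N^{-1-\alpha})$ if and only if $R_N=O(N^{1-\alpha})$. The "if" part needs only the upper bound there. The first claim follows since $R_N$ is non-decreasing and $b^mT_m\le R_{b^m}\le\sum_{i=1}^mb^iT_i$. The second follows since $R_N$ increases to $\sum_{\ell\ne0} b^{|\ell|}\sigma_\ell^2$. ∎

In simulations with a discontinuous integrand, Gerber (2015) saw no benefit in taking $N$ to be a power of two. The next result bounds this benefit for slowly converging integrands.

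**Corollary 3.** *In the setting of Theorem 3, let $0<\alpha<1$ and suppose that $c\le b^{m(1+\alpha)}V_{b^m}\le C$ for all $m\ge0$. Then, for all $N\ge1$,*
$$c\ \le\ N^{1+\alpha}V_N\ \le\ \frac{(b/2)^\alpha}{1-\alpha}\,C .$$

*Proof.* By (6), $NV_N$ lies between $c\,\mathbb E[b^{-\alpha M}]$ and $C\,\mathbb E[b^{-\alpha M}]$. Jensen's inequality gives $\mathbb E[b^{-\alpha M}]\ge N^{-\alpha}$. Next, $\mathbb P(M\le m)=\Lambda_{m+1}/N\le b^{m+1}/(2N)$. Hence $b^M$ is stochastically larger than a uniform variable on $[0,2N/b]$, and $\mathbb E[b^{-\alpha M}]\le(2N/b)^{-\alpha}/(1-\alpha)$. ∎

### 3.4. Exact error rate for smooth integrands

For smooth integrands the order of $N^2V_N$ depends only on how many times $b$ divides $N$. Let $\partial^u$ denote the derivative taken once in each variable $x_j$, $j\in u$. The *interaction order* of a non-constant $\varphi$ is the largest $\|\ell\|$ such that $\sigma_\ell^2>0$. It is the largest order of a non-zero ANOVA component of $\varphi$.

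**Proposition 1.** *Let $\varphi$ be non-constant with interaction order $p$, and assume that $\partial^u\varphi$ is continuous on $[0,1]^s$ for all $u\subseteq\{1,\dots,s\}$. There are constants $0<c\le C<\infty$, depending only on $\varphi,b,s,t$, such that for every $(t,s)$-sequence in base $b$ and every $N\ge1$,*
$$c\,\frac{(1+v)^{p-1}}{b^{v}N^2}\ \le\ V_N\ \le\ C\,\frac{(1+v)^{p-1}}{b^{v}N^2},\qquad v=v(N).$$

*Proof.* We first recover the behaviour of $\sigma_\ell^2$ described by Owen (1997b). Let $J$ be an interval of length $b^{1-l}$, split into equal subintervals $J_0,\dots,J_{b-1}$. For $f\in C^1$, the mean of $f$ on $J_i$ minus its mean on $J$ equals $\int_Jf'k_i$. Here $k_i$ is the uniform distribution function on $J$ minus that on $J_i$. Thus $|k_i|\le1$, and taking $f(y)=y$ gives $\int_Jk_i=b^{-l}(i-\frac{b-1}2)$.

Let $u=u_\ell$ and $\psi_u=\int\partial^u\varphi\,d\mathbf x_{-u}$. Apply this formula in each variable of $u$, on a $b$-ary box $J\subseteq[0,1)^u$ with sides $b^{1-\ell_j}$ and centre $\mathbf z$. On the sub-box with indices $(i_j)_{j\in u}$ we obtain
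$$\Big|\,b^{|\ell|}\nu_\ell-\psi_u(\mathbf z)\prod_{j\in u}\Big(i_j-\frac{b-1}2\Big)\Big|\le b^{|u|}\sup_{J}|\psi_u-\psi_u(\mathbf z)| .$$
Hence $b^{2|\ell|}\sigma_\ell^2$ is bounded, and it vanishes if $\psi_u\equiv0$. By uniform continuity, it tends to $\big(\frac{b^2-1}{12}\big)^{|u|}\int\psi_u^2$ as $\min_{j\in u}\ell_j\to\infty$ with $u_\ell=u$.

For the upper bound, there are $O(i^{p-1})$ vectors with $|\ell|=i$ and $\|\ell\|\le p$. Also $\Lambda_{t+i}(N)$ vanishes for $t+i\le v$ and is at most $b^{t+i}$. So (3) gives
$$N^2V_N=O\Big(\sum_{i>\max(0,v-t)}i^{p-1}b^{-i}\Big)=O\big((1+v)^{p-1}b^{-v}\big).$$

For the lower bound, choose $u$ with $|u|=p$ and $\psi_u\not\equiv0$. There are an integer $L\ge1$ and $c'>0$ such that $\sigma_\ell^2\ge c'b^{-2|\ell|}$ whenever $u_\ell=u$ and $\min_{j\in u}\ell_j\ge L$. Consider the vectors $K$ with
$$u_K=u,\qquad\min_{j\in u}K_j\ge L+h,\qquad|K|=v+p(L+h).$$
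There are $\binom{v+p-1}{p-1}\ge(1+v)^{p-1}/(p-1)!$ of them, and each satisfies $\underline\sigma_K^2\ge c'b^{-2|K|}$. Since $|K|>v$, the distance $d_{|K|}(N)$ is a non-zero multiple of $b^v$. Keeping only these terms on the left of (3) completes the proof. ∎

For $N=b^m$ the order is $N^{-3}(\log N)^{p-1}$, and for $N$ not divisible by $b$ it is $N^{-2}$. The rates of Owen and of Gerber are thus the two ends of a single scale.

## 4. Integrands that vary with the quadrature size

In sequential methods the integrand changes with $N$, so the rate $o(N^{-1})$ is needed uniformly over a family of functions. We can say exactly when this uniformity holds.

**Corollary 4.** *Let $\mathcal H\subseteq L^2[0,1)^s$ and $\mathcal H_0=\{\varphi-I(\varphi):\varphi\in\mathcal H\}$. If $\mathcal H_0$ is relatively compact in $L^2$, then for every $(t,s)$-sequence*
$$\lim_{N\to\infty}\ \sup_{\varphi\in\mathcal H}NV_N(\varphi)=0 .$$
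*For a classical sequence the converse also holds.*

*Proof.* The spaces $W_\ell$ are finite dimensional. Hence $\mathcal H_0$ is relatively compact if and only if $\sup_{\mathcal H}\sigma^2<\infty$ and $\sup_{\mathcal H}T_m\to0$.

The first claim follows from Corollary 1(iii) and the inequality $R_N/N\le b^m\sigma^2/N+T_m$. Conversely, uniform convergence and (7) give $\sup_{\mathcal H}R_{N_k}/N_k\to0$. Both conditions follow, since $R_N\ge\sigma^2$ and since $R_N/N\ge T_m$ whenever $b^m\ge N$. ∎

Corollary 2 of Gerber (2015), which underlies the application to sequential quasi-Monte Carlo in that paper, is a special case. Under its hypotheses the arrays $(\sigma_\ell^2(\varphi_N))_{\ell\neq0}$ converge in $\ell^1$, by Scheffé's lemma. The two conditions in the proof therefore hold for $\mathcal H=\{\varphi_N:N\ge1\}$.

## 5. Numerical illustration

Theorem 3 lets us evaluate the cost of a given $N$ without simulation. Take $b=2$ and suppose that $V_{2^m}=C\,2^{-m(1+\alpha)}$ for all $m$. The table gives $N^{1+\alpha}V_N/C$, the factor by which $V_N$ exceeds the same power law evaluated at $N$.

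| $N$ | non-zero weights | $\alpha=1/3$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|---|
| 768 | $w_8=256,\ w_{10}=512$ | 1.09 | 1.50 | 3.38 |
| 1000 | $w_3=8,\ w_5=16,\ w_{10}=976$ | 1.06 | 2.45 | 141.6 |
| 1023 | $w_0=1,\ w_{10}=1022$ | 1.01 | 2.00 | 1024.0 |
| 1024 | $w_{10}=1024$ | 1 | 1 | 1 |

The weights in the second row give (1).

The last column is exact for the integrand $\sum_jx_j$ with Sobol' points. Each coordinate is then an independently scrambled $(0,1)$-sequence, so $V_{2^m}=s\,2^{-3m}/12$. For this integrand $V_{1000}$ is about 152 times $V_{1024}$ and about 19 times $V_{512}$.

The column $\alpha=1/3$ is an idealized model for the indicator of a half-space in dimension three, for which the variance is $O(N^{-4/3})$ (He and Wang, 2015). In this model Corollary 3 shows that the factor never exceeds $3/2$, which agrees with the simulations of Gerber (2015).

## 6. Conclusion

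The effect of the quadrature size on the variance can be summarized as follows.

1. For every $(t,s)$-sequence, $V_N$ is bounded above and below in terms of the distances $d_m(N)$. No equal weight rule improves on this dependence in the worst case.
2. For digital sequences and for $(0,s)$-sequences, $V_N$ is an explicit average of the variances at the powers of $b$.
3. For these sequences, a rate $N^{-1-\alpha}$ with $0<\alpha<1$ passes from the powers of $b$ to all $N$. In base two the cost is at most a factor $1/(1-\alpha)$.
4. For smooth integrands, $V_N$ has exact order $N^{-2}b^{-v}(1+v)^{p-1}$.

For non-digital sequences with $t>0$ we claim no exact formula. The example in Section 3.2 shows that, for general $(t,s)$-sequences, the lower bound cannot hold separately for each Haar component.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Fix $m\ge0$ and let $L=b^{m+1}$. Let $f$ be the piecewise linear function on $[0,L]$ with
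$$f(ab^m)=\frac{a(b-a)b^m}{b-1},\qquad a=0,\dots,b .$$
By definition $\Lambda_{m+1}=f(r_{m+1})$. Since $f$ is symmetric about $L/2$, this equals $f(d_{m+1})$.

The function $f$ is concave, it satisfies $f(x)=x$ on $[0,b^m]$, and $f(L/2)=\lfloor b^2/4\rfloor b^m/(b-1)\ge L/4$. Consequently, on $[0,L/2]$,
$$\max\{x/2,\ \min(x,b^m)\}\le f(x)\le x .$$
This gives $d_{m+1}/2\le\Lambda_{m+1}\le d_{m+1}$, while $\Lambda_0=d_0=0$. It also gives
$$\Lambda_m\le d_m\le\min(d_{m+1},b^m)\le\Lambda_{m+1},$$
so $w_m\ge0$. We have $\Lambda_{m+1}=0$ for $m<v$, and $\Lambda_{m+1}=N$ when $b^m\ge N$. This proves the claim on the support of the weights, and that $\sum_mw_m=N$.

Finally put $q_{-1}=0$ and $q_m=\{a_m(a_m-1)b^m+2a_mr_m\}/(b-1)$. Then $\Lambda_{m+1}=r_{m+1}-q_m$, so
$$w_m=a_mb^m-q_m+q_{m-1}.\tag{8}$$
Therefore
$$\sum_mw_mb^m=\sum_m\big\{a_mb^{2m}+(b-1)b^mq_m\big\}=\sum_m(r_{m+1}^2-r_m^2)=N^2 .\qquad∎$$

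### A.2. Proof of the upper bound in Theorem 1

By (2) it suffices to show that, for every $\ell\ne0$,
$$G_\ell(P^N)\le b^t\beta^{\|\ell\|-1}\Lambda_{t+|\ell|}(N).\tag{9}$$

Let $Z(E)$ be the number of points of $P^N$ in $E$, and regard $Z$ as a vector of $\mathbb R^{\mathcal E_\ell}$. For $j\in u_\ell$, let $\Pi_j$ average such a vector over the $b$ boxes contained in each box of $\mathcal E_{\ell-\mathbf e_j}$. The $\Pi_j$ are commuting orthogonal projections. The matrix of $\prod_{j\in u_\ell}(\mathrm{Id}-\Pi_j)$ has entries $\beta^{-\|\ell\|}\rho_\ell$. Hence, for any fixed $i\in u_\ell$,
$$\beta^{-\|\ell\|}G_\ell(P^N)=\Big\|\prod_{j\in u_\ell}(\mathrm{Id}-\Pi_j)Z\Big\|_2^2\le\|(\mathrm{Id}-\Pi_i)Z\|_2^2=\sum_{F\in\mathcal E_{\ell-\mathbf e_i}}\Big\{\sum_{E\subset F}Z(E)^2-\frac{Z(F)^2}b\Big\}.\tag{10}$$

Put $m=t+|\ell|-1$, $a=a_m$ and $T=b^t$. A complete block of order $m+1$ adds $T$ to every $Z(E)$ and does not affect (10). We may therefore keep only the last $r_{m+1}=ab^m+r_m$ points.

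These points belong to one block of order $m+1$, so $0\le Z(E)\le T$. They fill $a$ blocks of order $m$ and part of one more. Hence $Z(F)=aT+z_F$, where $0\le z_F\le T$ and $\sum_Fz_F=r_m$.

Among $b$ numbers in $[0,T]$ with sum $aT+z$, the sum of squares is largest when $a$ of them equal $T$ and one equals $z$. The term of (10) indexed by $F$ is thus at most $H(z_F)$, where
$$H(z)=aT^2+z^2-\frac{(aT+z)^2}b .$$
The function $H$ is convex, with $H(0)=T^2a(b-a)/b$ and $H(T)=T^2(a+1)(b-a-1)/b$. So, on $[0,T]$,
$$H(z)\le\frac{T^2a(b-a)+Tz(b-1-2a)}{b}.$$
There are $b^m/T$ boxes $F$. Summing over them, the right side of (10) is at most
$$\frac Tb\big\{a(b-a)b^m+(b-1-2a)r_m\big\}=T\beta^{-1}\Lambda_{m+1}(N).$$
This proves (9). ∎

### A.3. Proof of the lower bound in Theorem 1

The next lemma holds for any point set. It relates the $G_\ell$ to the number of pairs of points that share a box, a quantity also used by Wiart et al. (2021).

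**Lemma 2.** *For every set $P$ of $N$ points in $[0,1)^s$ and every $K\ne0$,*
$$\sum_{0\ne\ell\le K}b^{|\ell|-|K|}\beta^{-\|\ell\|}G_\ell(P)\ \ge\ \tfrac12\,d_{|K|}(N).\tag{11}$$

*Proof.* In dimension one, $b^k\chi_k=1+\sum_{l=1}^kb^{l-1}(b\chi_l-\chi_{l-1})$. Multiplying over the coordinates gives
$$b^{|K|}\chi_K=1+\sum_{0\ne\ell\le K}b^{|\ell|}\beta^{-\|\ell\|}\rho_\ell .$$
Let $Z(E)$ be the number of points of $P$ in $E$. Summing the identity over all pairs of points shows that the left side of (11) equals
$$\sum_{E\in\mathcal E_K}Z(E)^2-b^{-|K|}N^2 .$$
The $Z(E)$ are integers with sum $N$, so this expression is smallest when they differ by at most one. Its minimum is $r(1-rb^{-|K|})$ with $r=N\bmod b^{|K|}$, and this is at least $\frac12\min(r,b^{|K|}-r)$. ∎

Now take $P=P^N$. If $|K|-|\ell|>h\ge t$, then (9) and Lemma 1 give
$$\beta^{-\|\ell\|}G_\ell(P^N)\le b^td_{t+|\ell|}(N)\le b^td_{|K|}(N).$$
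At most $\binom{i+s-1}{s-1}$ vectors $\ell\le K$ satisfy $|K|-|\ell|=i$. By the choice of $h$, the terms of (11) with $|K|-|\ell|>h$ therefore total at most $d_{|K|}(N)/4$. The remaining terms total at least $d_{|K|}(N)/4$, and for each of them $\sigma_\ell^2\ge\underline\sigma_K^2$. Hence
$$\tfrac14\,d_{|K|}(N)\,\underline\sigma_K^2\le\sum_{0\ne\ell\le K}b^{|\ell|-|K|}\beta^{-\|\ell\|}G_\ell(P^N)\,\sigma_\ell^2 .$$
Sum over $K\ne0$, and use $\sum_{K\ge\ell}b^{|\ell|-|K|}=\beta^s$ and $\|\ell\|\ge1$. By (2), the right side sums to at most $\beta^{s-1}N^2V_N$. ∎

### A.4. Proof of Theorem 2

We average over random integrands, following Bakhvalov (1959). Fix $L\ge1$ and let $(\phi_{\ell,i})_i$ be an orthonormal basis of $W_\ell$. With independent uniform signs $\varepsilon_{\ell,i}$, put
$$\varphi_\varepsilon=\sum_{0<|\ell|\le L}\Big(\frac{\tau_\ell}{\dim W_\ell}\Big)^{1/2}\sum_i\varepsilon_{\ell,i}\,\phi_{\ell,i}.$$
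Then $\varphi_\varepsilon\in\mathcal F$ and $I(\varphi_\varepsilon)=0$. Since $\sum_i\phi_{\ell,i}(\mathbf x)\phi_{\ell,i}(\mathbf y)=(\dim W_\ell)\rho_\ell(\mathbf x,\mathbf y)$, every fixed set $Q$ of $N$ points satisfies
$$N^2\,\mathbb E_\varepsilon\big[I(Q,\varphi_\varepsilon)^2\big]=\sum_{0<|\ell|\le L}\tau_\ell\,G_\ell(Q).$$

Multiply (11) by $\tau_K$, use $\tau_K\le\tau_\ell$ for $0\neq\ell\le K$, and sum over $0<|K|\le L$ as in A.3. This gives
$$\sum_{0<|\ell|\le L}\tau_\ell\,G_\ell(Q)\ge\frac1{2\beta^{s-1}}\sum_{0<|K|\le L}d_{|K|}(N)\,\tau_K .$$
Now take the expectation over $Q$. For at least one choice of signs, $N^2$ times the mean square error is no smaller than the right side. Letting $L\to\infty$ proves the theorem. ∎

### A.5. Proof of Theorem 3

For a block $B$ of order $m$, let $B^+$ be the block of order $m+1$ that contains it.

**Lemma 3.** *In the setting of Theorem 3, fix $\ell\ne0$ and $m\ge0$. For every block $B$ of order $m$,*
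$$\sum_{n'\in B}\rho_\ell(\mathbf x^n,\mathbf x^{n'})=\begin{cases}g_{\ell,m},&n\in B,\\[2pt](g_{\ell,m+1}-g_{\ell,m})/(b-1),&n\in B^+\setminus B.\end{cases}$$

*Proof.* Fix $K$ and let $S(n,B)=\sum_{n'\in B}\chi_K(\mathbf x^n,\mathbf x^{n'})$. We first show that $S(n,B)$ takes one value when $n\in B$ and one value when $n\in B^+\setminus B$, and that neither value depends on $n$ or $B$.

Suppose that $t=0$. If $|K|\le m$, then $S(n,B)=b^{m-|K|}$ in both cases. If $|K|>m$, each box of $\mathcal E_K$ contains at most one point indexed by $B^+$. Then $S(n,B)$ is $1$ in the first case and $0$ in the second.

Suppose that the sequence is digital. Then $\chi_K(\mathbf x^n,\mathbf x^{n'})=1$ if and only if $\vec n'-\vec n\in H_K$, where $H_K$ is the subspace annihilated by the first $K_j$ rows of every $C_j$. Let $U_m$ be the space of digit vectors supported on the positions $0,\dots,m-1$, and let $\eta$ be the unit vector at position $m$.

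If $n\in B$, then $\vec n'-\vec n$ runs through $U_m$ as $n'$ runs through $B$, so $S(n,B)=|H_K\cap U_m|$. If $n\in B^+\setminus B$, it runs through $\lambda\eta+U_m$ for some $\lambda\in\mathbb F_b\setminus\{0\}$. Multiplication by $\lambda^{-1}$ preserves $H_K$ and $U_m$, so $S(n,B)=|H_K\cap(\eta+U_m)|$.

The kernel $\rho_\ell$ is a linear combination of the $\chi_K$, so its sums have the same property. Summing over $n\in B=\{0,\dots,b^m-1\}$ identifies the first value as $g_{\ell,m}$. If $g'$ is the second value, splitting $B^+$ into its $b$ blocks of order $m$ gives $g_{\ell,m+1}=g_{\ell,m}+(b-1)g'$. ∎

As in Niederreiter (1992, Lemma 4.11) and Gerber (2015), split $\{0,\dots,N-1\}$ into $a_m$ blocks of order $m$ for each $m$, starting with the highest order. Lemma 3 allows us to compute the cross terms between these blocks exactly.

The $a_m$ blocks of order $m$ and the $r_m$ indices that follow them all lie in a single block of order $m+1$. Assign each pair $(n,n')$ to the larger of the orders of the blocks that contain $n$ and $n'$. The pairs assigned to $m$ are of three kinds:

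- both indices lie in the same block of order $m$;
- they lie in two different blocks of order $m$;
- one lies in a block of order $m$ and the other is among the last $r_m$ indices.

By Lemma 3, their total contribution to $G_\ell(P^N)$ is
$$a_mb^mg_{\ell,m}+\big\{a_m(a_m-1)b^m+2a_mr_m\big\}\frac{g_{\ell,m+1}-g_{\ell,m}}{b-1}=a_mb^mg_{\ell,m}+q_m(g_{\ell,m+1}-g_{\ell,m}).$$
Summing over $m$ and using (8) gives (5). To obtain (4), multiply (5) by $\sigma_\ell^2$, sum over $\ell\neq0$, and note that $\sum_{\ell\neq0} g_{\ell,m}\sigma_\ell^2=b^mV_{b^m}$ by (2). ∎
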